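\documentclass[11pt]{article}

\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{goal}{Problem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\p}[1]{\mu_{#1}}
\newcommand{\q}[1]{\tilde{\mu}_{#1}}
\newcommand{\brho}{\bar{\rho}}

\title{How linear must classifier accuracies be\\ under distribution shift?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many classifiers are evaluated on two data distributions, their pairs of accuracies often fall near a line. Mania and Sra proved a bound on the deviation from a line when the distributions are close and every model is correct wherever a less accurate model is. Real models have the latter property only up to a probability $\zeta>0$. We determine the exact worst-case deviation for every $\zeta\geq 0$ and every number of models, subject only to the extremal example fitting in a probability space. In the parameter regime measured on image benchmarks, we also characterize the scatter plots that can occur away from the boundary of the unit square, and we find the exact worst-case error of a continuous piecewise linear fit with any number of pieces. Finally, we show that when a fraction $\epsilon$ of the hypotheses fail, only an $O(\sqrt{\epsilon})$ fraction of the models can leave the linear trend, and that this rate is optimal.
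\end{abstract}

\section{Introduction}

A basic difficulty in evaluating a classifier is that its accuracy changes with the distribution of the test data. Replications of CIFAR-10 and ImageNet found this change to be very regular: across dozens of models, accuracy on the new test set is nearly an affine function of accuracy on the old one \cite{recht2019imagenet}. The same pattern appears for many other shifts \cite{miller2021accuracy,taori2020measuring}, although it can also bend or reverse \cite{liang2023curve,sanyal2024wrong}.

\citet{mania2020classifier} gave an explanation that needs no model of the data. Building on measurements of model similarity \cite{mania2019model}, they assume that a weaker model is correct while a stronger one is wrong with probability at most $\zeta$. They also assume that the two distributions give comparable probabilities to events defined by three models. Their bounds are proved for $\zeta=0$, and they point out that their constant is not optimal. For $\zeta>0$, which is the case for their data, they report a grid search over triples of models. They also observe that some violations of the closeness condition are harmless, without quantifying how many. Three questions are left:
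\begin{list}{}{\leftmargin=2.5em \labelwidth=2em \itemsep=0pt}
\item[\textbf{\emph{Q1.}}] \emph{Exactly how far from a line can the models be, for a general $\zeta$?}
\item[\textbf{\emph{Q2.}}] \emph{What else do the assumptions say about the shape of the trend?}
\item[\textbf{\emph{Q3.}}] \emph{What remains true when the assumptions hold only for most pairs and triples?}
\end{list}

Later theory has mostly studied specific models of the data and the learner, including linear classifiers on Gaussian data \cite{miller2021accuracy}, random feature regression \cite{tripuraneni2021covariate}, and regularized risk minimization \cite{lejeune2022monotonic}. These results do not apply to arbitrary sets of classifiers, and as far as we know the bounds of \cite{mania2020classifier} are still the best available under their assumptions. The dependence on $\zeta$ matters in practice: \citet{andreassen2021evolution} found models above the line that satisfy the closeness condition but require a larger $\zeta$.

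To address these questions we work with pairs of models. We show that the assumptions confine the accuracies to a tube of explicit width around a curve with bounded slopes. We then construct models and distributions that realize prescribed points of the tube. Questions about linear and piecewise linear fits thereby become problems in approximation theory, which we solve exactly.

\section{Main results}
\label{sec:statement}

We use the setting of \cite{mania2020classifier}. There are two distributions $\PP$ and $\QQ$ on labeled examples $(x,y)$, and there are $h\geq 3$ models $f_1,\ldots,f_h$. We write $A_i=\{(x,y):f_i(x)=y\}$ and
\[
\p{i}=\PP(A_i),\qquad \q{i}=\QQ(A_i).
\]
The models are indexed so that $\p1\leq\cdots\leq\p{h}$, and $\Delta=\p{h}-\p1$. The \emph{residual} of $f_i$ from a function $\ell$ is $|\q{i}-\ell(\p{i})|$. For a real number $z$ we write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

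\begin{goal}
\label{prob:main}
Under the two conditions stated below, find the largest possible value of
\[
E_1=\min_{\alpha,\beta\in\RR}\ \max_{1\leq i\leq h}|\q{i}-\alpha\p{i}-\beta|.
\]
\end{goal}

\begin{assumption}[\cite{mania2020classifier}]
\label{as:dom}
Whenever $\p{i}\leq\p{j}$, the \emph{dominance probability} $\PP(A_i\setminus A_j)$ is at most $\zeta$.
\end{assumption}

Models that satisfy this assumption with $\zeta=0$ are called \emph{ordered}.

\subsection{Distributional closeness and the exact bound}

Three distinct models partition the data into eight events according to which of them are correct. We discard the event on which all three are correct and the event on which all three are wrong, and we call the other six the \emph{cells} of the triple.

\begin{definition}[\cite{mania2020classifier}]
\label{def:close}
The distributions are $(\delta_1,\delta_2,\nu_1,\nu_2)$-close if each of the $6\binom h3$ cells $C$ satisfies
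\begin{equation}
\label{eq:close}
(1-\delta_1)\PP(C)-\nu_1\ \leq\ \QQ(C)\ \leq\ (1+\delta_2)\PP(C)+\nu_2 .
\end{equation}
\end{definition}

Throughout, the five parameters are nonnegative and $\delta_1<1$. An \emph{instance} is a choice of models and distributions that satisfies Assumption~\ref{as:dom} and Definition~\ref{def:close}. We abbreviate
\[
L=1-\delta_1,\qquad U=1+\delta_2,\qquad \delta=\delta_1+\delta_2=U-L,\qquad \eta=\nu_1/L .
\]
In this notation, Corollary~1 of \cite{mania2020classifier} states that for $\zeta=0$,
\begin{equation}
\label{eq:old}
E_1\leq \frac{25}{128}\,\delta\Delta+3\max\{\nu_1,\nu_2\}.
\end{equation}
Our results involve three further quantities:
\[
\brho=\frac{\delta\zeta}{2}+\nu_1+\nu_2,\qquad
\rho=\frac{\delta\zeta}{2}+\min\Big\{\nu_1,\frac{L\zeta}{2}\Big\}+\nu_2,\qquad
\kappa=\min\{\nu_1,(2\nu_1-L\zeta)^+\}.
\]
We always have $\rho+\kappa/2\leq\brho$. If $L\zeta\geq2\nu_1$, then $\rho=\brho$ and $\kappa=0$. This regime contains the parameters measured in \cite{mania2020classifier} for both ImageNet and CIFAR-10. We begin with three models.

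\begin{prop}
\label{prop:three}
In any instance, let $i<j<k$, $a=\p{j}-\p{i}$ and $b=\p{k}-\p{j}$, with $a+b>0$. The residual of $f_j$ from the line through $(\p{i},\q{i})$ and $(\p{k},\q{k})$ is at most
\[
R(a,b)=2\rho+\frac{\delta ab+\min\{Lab,\ \kappa\max\{a,b\}\}}{a+b}.
\]
Conversely, suppose that $a,b\geq0$ satisfy $a+b>0$ and
\begin{equation}
\label{eq:room}
a+b+3\zeta\leq1,\qquad U\max\{a,b\}+L\min\{a,b\}+\tfrac32(U+L)\zeta+3\nu_2\leq1 .
\end{equation}
Then for every $h\geq3$ there is an instance with $\Delta=a+b$ in which a triple with gaps $a,b$ has residual exactly $R(a,b)$.
\end{prop}

Condition \eqref{eq:room} only ensures that the probabilities in the extremal example sum to at most one. The next theorem is our answer to Problem~\ref{prob:main} and \textbf{Q1}.

\begin{theorem}
\label{thm:line}
Let
\[
G=\max_{1/2\leq t\leq1}\ t\,\big[\delta\Delta(1-t)+\min\{L\Delta(1-t),\kappa\}\big].
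\]
Every instance satisfies
\begin{equation}
\label{eq:main}
E_1\ \leq\ \rho+\frac G2\ \leq\ \frac{\delta\Delta}{8}+\frac{\delta\zeta}{2}+\nu_1+\nu_2 ,
\end{equation}
and the two bounds coincide when $L\zeta\geq 2\nu_1$. For every $h\geq3$ and $\Delta>0$, some instance has $E_1=\rho+G/2$, provided that \eqref{eq:room} holds for $(a,b)=(t\Delta,(1-t)\Delta)$ with $t$ a maximizer. In particular, it suffices that $U(\Delta+3\zeta)+3\nu_2\leq1$.
\end{theorem}

The function maximized in the definition of $G$ is the minimum of two concave quadratics that cross at $t=1-\kappa/(L\Delta)$. Comparing this point with their vertices gives
\[
G=\begin{cases}
(\delta\Delta+\kappa)^2/(4\delta\Delta) & \text{if } \kappa<L\delta\Delta/(L+2\delta),\\
U\Delta/4 & \text{if } \kappa\geq L\Delta/2,\\
(U\kappa/L)\big(1-\kappa/(L\Delta)\big) & \text{otherwise.}
\end{cases}
\]
In all cases $G\leq\delta\Delta/4+\kappa$. For ordered models we therefore get $E_1\leq\frac{16}{128}\delta\Delta+\frac12\nu_1+\nu_2$, which improves both terms of \eqref{eq:old}.

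\subsection{Characterizing the possible trends}

We turn to \textbf{Q2}. A function $\phi$ is \emph{admissible} if $L(v-u)\leq\phi(v)-\phi(u)\leq U(v-u)$ for all $u\leq v$.

\begin{theorem}
\label{thm:tube}
\emph{(a)} For every instance there is an admissible $\phi$ such that
\begin{equation}
\label{eq:tube}
|\q{i}-\phi(\p{i})|\leq\brho\qquad\text{for all } i .
\end{equation}
\emph{(b)} Suppose $L\zeta\geq2\nu_1$. Take any $h$ points $(\p{i},\q{i})$, with $\p1\leq\cdots\leq\p{h}$, that satisfy \eqref{eq:tube} for an admissible $\phi$. Suppose that at most $N$ of them lie off the graph of $\phi$, and put $w_N=U\zeta+N\max\{\eta,\nu_2\}$. If $\p1$, $\p{h}$, $\phi(\p1)$ and $\phi(\p{h})$ belong to $[w_N,1-w_N]$, then the points are the accuracies of an instance.
\end{theorem}

Hence, in this regime and away from the boundary, \eqref{eq:tube} is everything that the assumptions imply about the accuracies. As an application we consider piecewise linear fits, which were proposed in \cite{mania2020classifier} as an alternative to probit scaling. Let $E_K$ be the infimum of the largest residual over continuous piecewise linear functions with at most $K$ pieces and arbitrary breakpoints. Define
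\[
c_K=\Big(\sqrt{\lceil (K+1)/2\rceil}+\sqrt{\lfloor (K+1)/2\rfloor}\Big)^2,
\]
so that $c_1=4$, $c_2=3+2\sqrt2$ and $c_3=8$.

\begin{theorem}
\label{thm:pieces}
For every $K\geq1$, every instance satisfies
\[
E_K\leq\frac{\delta\Delta}{2c_K}+\brho .
\]
If $L\zeta\geq2\nu_1$, $h\geq K+2$ and $0<U\Delta\leq1-2w_{K+2}$, then some instance attains equality.
\end{theorem}

The last result answers \textbf{Q3}. It holds for arbitrary models and distributions.

\begin{theorem}
\label{thm:robust}
Let $Z$ be the number of unordered pairs of models whose dominance probability exceeds $\zeta$, and let $V$ be the number of cells that violate \eqref{eq:close}. There is a line with slope in $[L,U]$ from which all but at most
\[
\sqrt{8Z+\frac{16V}{h-2}}
\]
models have residual at most $\delta\Delta/8+\brho$.
\end{theorem}

\subsection{Examples and notation}
\label{sec:examples}

Following \cite{mania2020classifier}, we name each of the eight events defined by $f_1,f_2,f_3$ after the models that are correct on it, and we denote its probabilities under $\PP$ and $\QQ$ by $p$ and $q$. For instance, $p_{13}=\PP((A_1\cap A_3)\setminus A_2)$. Any family of events $A_i$ comes from classifiers: let the label always be $1$, and let $f_i$ be the indicator of $A_i$. In our constructions we therefore specify only the events and their probabilities.

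Both examples use $(\delta_1,\delta_2,\nu_1,\nu_2)=(0.31,0.38,0.005,0.008)$, the values reported in \cite{mania2020classifier} for ImageNet and ImageNetV2.

\paragraph{Example 1.} The ImageNet models in \cite{mania2020classifier} have $\Delta\approx0.62$ and satisfy Assumption~\ref{as:dom} with $\zeta=0.09$. If they were ordered, \eqref{eq:old} would give $0.108$, while the exact worst case would be $0.063$. For $\zeta=0.09$, condition \eqref{eq:room} holds with $a=b=0.31$, and the exact worst case is $0.098$. Thus the guarantee under the assumption that these models satisfy is better than the earlier guarantee under one that they violate.

\paragraph{Example 2.} Take $\zeta=0.05$ and accuracies $0.6$, $0.7$, $0.8$. Then $R(0.1,0.1)=0.095$, and this residual is attained by the following instance, whose accuracies under $\QQ$ are $0.592$, $0.7905$ and $0.799$.
\begin{center}
\begin{tabular}{c|cccccccc}
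event & $1$ & $13$ & $3$ & $2$ & $12$ & $23$ & $123$ & none\\ \hline
$p$ & .025 & .025 & .125 & .025 & .025 & .125 & .525 & .125\\
$q$ & .01225 & .01225 & .08125 & .0425 & .0425 & .1805 & .525 & .10375
\end{tabular}
\end{center}
The value $0.084$ reported from the grid search in \cite[Section~5.2]{mania2020classifier} is therefore not an upper bound. The other value reported there, $0.045$ for the parameters $(0,0.25,0.005,0.005)$, agrees with Proposition~\ref{prop:three}.

\section{Model dominance and pairs of models}
\label{sec:pairs}

All our upper bounds use the assumptions only through the following comparison of two models. A third model serves as a witness: it splits the region where the first two differ into cells.

\begin{lemma}
\label{lem:pair}
Let $i,j,k$ be distinct, with $x=\p{j}-\p{i}\geq0$ and $\PP(A_i\setminus A_j)\leq\zeta$. Suppose that \eqref{eq:close} holds for the four cells of this triple on which exactly one of $f_i,f_j$ is correct. Then
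\begin{equation}
\label{eq:pair}
Lx-2\brho\ \leq\ \q{j}-\q{i}\ \leq\ Ux+2\rho .
\end{equation}
If in addition Assumption~\ref{as:dom} holds, and either $\p{k}\leq\p{i}$ or $\p{k}\geq\p{j}$, then
\begin{equation}
\label{eq:pairfine}
\q{j}-\q{i}\ \geq\ Lx-\min\{Lx,\kappa\}-2\rho .
\end{equation}
\end{lemma}

\begin{proof}
Since $\QQ(C)\geq0$, the lower bound in \eqref{eq:close} gives $\QQ(C)\geq L\PP(C)-\min\{L\PP(C),\nu_1\}$. Let $d=\PP(A_i\setminus A_j)\leq\zeta$, so that $\PP(A_j\setminus A_i)=x+d$. We have $\q{j}-\q{i}=\QQ(A_j\setminus A_i)-\QQ(A_i\setminus A_j)$, and each of these two sets is a union of two cells. Hence
\[
\q{j}-\q{i}\leq U(x+d)+2\nu_2-Ld+\min\{Ld,2\nu_1\}\leq Ux+2\rho .
\]
Let $p'$ and $p''$ be the $\PP$-probabilities of the two cells in $A_j\setminus A_i$, and put $\lambda=\min\{Lp',\nu_1\}+\min\{Lp'',\nu_1\}$. Then
\[
\q{j}-\q{i}\geq L(x+d)-\lambda-Ud-2\nu_2\geq Lx-\delta\zeta-2\nu_2-\lambda ,
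\]
and $\lambda\leq2\nu_1$ completes the proof of \eqref{eq:pair}.

One of these two cells is contained in $A_k\setminus A_i$, and the other in $A_j\setminus A_k$. Under the additional hypothesis it follows that $\min\{p',p''\}\leq\zeta$. So $\lambda$ is at most the left side of the identity
\begin{equation}
\label{eq:identity}
\min\{L(x+\zeta),\ \nu_1+L\zeta,\ 2\nu_1\}=\min\{L\zeta,2\nu_1\}+\min\{Lx,\kappa\}.
\end{equation}
To verify the identity, note that both sides equal $2\nu_1$ when $L\zeta\geq2\nu_1$, and that both equal $L\zeta+\min\{Lx,\nu_1,2\nu_1-L\zeta\}$ otherwise. This proves \eqref{eq:pairfine}.
\end{proof}

Let $\omega(z)=\max\{Lz,Uz\}$. Since $\rho\leq\brho$, inequality \eqref{eq:pair} implies that, for both orders of the pair,
\begin{equation}
\label{eq:omega}
\q{j}-\q{i}\leq\omega(\p{j}-\p{i})+2\brho .
\end{equation}

The lemma also quantifies the observation of \citet{andreassen2021evolution}. If the distributions are close and two models are equally accurate under $\PP$, then their dominance probability $d$ satisfies $\delta d\geq|\q{j}-\q{i}|-2(\nu_1+\nu_2)$. A model can be much more robust than an equally accurate one only by being correct on different examples.

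\section{The number of violated constraints}
\label{sec:violations}

Lemma~\ref{lem:pair} needs a single witness, whereas Definition~\ref{def:close} supplies $h-2$ of them for each pair. This redundancy has two consequences.

First, the bound \eqref{eq:main} requires \eqref{eq:close} for only $4\binom h2$ cells. Its proof never applies \eqref{eq:pairfine} to the pair $(1,h)$, and every other pair can use $f_1$ or $f_h$ as its witness. For $66$ models this reduces the number of constraints from $274{,}560$ to $8{,}580$.

Second, the conclusion degrades slowly when arbitrary constraints fail. If at most a fraction $\epsilon$ of the pairs and a fraction $\epsilon$ of the cells violate the assumptions, then $Z\leq\epsilon h^2/2$ and $V\leq\epsilon h^2(h-2)$. Theorem~\ref{thm:robust} then allows at most $\sqrt{20\epsilon}\,h$ exceptional models, while the others obey the right side of \eqref{eq:main} with no loss. Applying the fractional Helly theorem \cite{kalai1984,katchalski1979} to the triples without violations would give only $O(\epsilon^{1/3}h)$ exceptions. The proof of Theorem~\ref{thm:robust} is in Appendix~\ref{app:robust}.

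The square root cannot be improved. Let $0<\nu_2\leq1/4$, let the other parameters be zero, and let $1\leq n\leq h/2$. Suppose that all models agree outside a set of $\PP$-probability zero and $\QQ$-probability $4\nu_2$. On this set, $n$ models are correct, $n$ are wrong, and the others are correct according to independent fair coins. Then $\Delta=0$, $Z=0$ and $\brho=\nu_2$. A triple that contains two of the coin models satisfies \eqref{eq:close}, so $V\leq6\binom{2n}{2}(h-2)\leq12n^2(h-2)$. The first two groups differ in $\QQ$-accuracy by $4\nu_2>2\brho$. Hence every line has at least $n\geq\sqrt{V/(12(h-2))}$ exceptions.

\section{Main arguments}
\label{sec:main}

Sections~\ref{sec:three} and~\ref{sec:line} treat linear fits. Section~\ref{sec:tube} proves the characterization, and Section~\ref{sec:pieces} applies it to piecewise linear fits.

\subsection{Proof of Proposition~\ref{prop:three}}
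\label{sec:three}

\paragraph{Upper bound.} The signed height of $(\p{j},\q{j})$ above the line through the other two points is
\begin{equation}
\label{eq:signed}
s=\frac{b}{a+b}(\q{j}-\q{i})-\frac{a}{a+b}(\q{k}-\q{j}).
\end{equation}
Both parts of Lemma~\ref{lem:pair} apply to the pair $(i,j)$ with witness $k$, and to the pair $(j,k)$ with witness $i$. We bound one difference from above by \eqref{eq:pair} and the other from below by \eqref{eq:pairfine}. This gives
\[
s\leq2\rho+\frac{\delta ab+a\min\{Lb,\kappa\}}{a+b},\qquad
-s\leq2\rho+\frac{\delta ab+b\min\{La,\kappa\}}{a+b}.
\]
The larger of the two right sides is $R(a,b)$.

\paragraph{An extremal triple.} Replacing every $A_i$ by its complement preserves the assumptions and the residual, and it exchanges $a$ and $b$. We may thus assume $a\geq b$. Let $\sigma$ be the point of $[\zeta/2,\zeta]$ nearest to $\eta$, and set
\[
p_2=p_{13}=\sigma,\qquad p_1=p_{12}=\zeta-\sigma,\qquad p_{23}=a+\zeta-\sigma,\qquad p_3=b+\zeta-\sigma .
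\]
Put $q=Up+\nu_2$ on the cells $2,12,23$, and put $q=(Lp-\nu_1)^+$ on the cells $1,13,3$. Then \eqref{eq:close} holds. These two groups of cells have $\PP$-mass at most $a+\frac32\zeta$ and $b+\frac32\zeta$, respectively. By \eqref{eq:room}, both total masses are at most one, and we assign what remains to the event $123$.

We have $\p2-\p1=a$ and $\p3-\p2=b$. The dominance probabilities are $p_1+p_{13}=\zeta$, $p_2+p_{12}=\zeta$ and $p_1+p_{12}\leq\zeta$, so Assumption~\ref{as:dom} holds. In each of the cases $\eta\leq\zeta/2$, $\zeta/2\leq\eta\leq\zeta$ and $\eta\geq\zeta$, substituting the value of $\sigma$ shows that
\begin{align*}
\min\{p_{13},\eta\}+\min\{p_1,\eta\}&=\min\{\zeta,2\eta\},\\
\min\{p_{13},\eta\}+\min\{p_3,\eta\}&=\min\{b+\zeta,\ \eta+\zeta,\ 2\eta\}.
\end{align*}
Since $(Lp-\nu_1)^+=Lp-L\min\{p,\eta\}$, these equalities and \eqref{eq:identity} yield
\begin{align*}
\q2-\q1&=q_2+q_{23}-q_1-q_{13}=Ua+2\rho,\\
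\q3-\q2&=q_3+q_{13}-q_2-q_{12}=Lb-\min\{Lb,\kappa\}-2\rho .
\end{align*}
By \eqref{eq:signed}, the residual is $R(a,b)$.

\paragraph{More than three models.} Additional models create additional cells, and these must also satisfy \eqref{eq:close}. We add $h-3$ models that are correct exactly on the event $M$ on which at least two of $f_1,f_2,f_3$ are correct. A cell of a triple that contains a new model is either empty or one of the six original cells. Indeed, where two original models agree, the majority agrees with them, and where they disagree, the majority equals the third original model. Also, an original model differs from the majority exactly where it differs from both of the others. So Definition~\ref{def:close} still holds.

The new models have accuracy $\PP(M)=\p2-p_2+p_{13}=\p2$. The sets $A_1\setminus M$, $A_2\setminus M$, $M\setminus A_2$ and $M\setminus A_3$ have probabilities $p_1$, $p_2$, $p_{13}$ and $p_{12}$, all at most $\zeta$. So Assumption~\ref{as:dom} holds as well. \qed

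\subsection{Proof of Theorem~\ref{thm:line}}
\label{sec:line}

Consider the convex sets
\[
S_i=\{(\alpha,\beta)\in\RR^2:|\q{i}-\alpha\p{i}-\beta|\leq\rho+G/2\}.
\]
Helly's theorem states that finitely many convex sets in the plane have a common point if every three of them do. Its use for fitting a line through parallel segments is classical; see \cite{amenta2015helly} for a survey of such results.

Take $i<j<k$, with gaps $a$ and $b$. If $a+b>0$, let $t=\max\{a,b\}/(a+b)$. Since $a+b\leq\Delta$,
\begin{equation}
\label{eq:RG}
R(a,b)=2\rho+t\big[\delta(a+b)(1-t)+\min\{L(a+b)(1-t),\kappa\}\big]\leq2\rho+G .
\end{equation}
As in \cite{mania2020classifier}, we move the line through the two outer points halfway toward the middle point. This gives a point of $S_i\cap S_j\cap S_k$. If $a+b=0$, the upper bound in \eqref{eq:pair} applies to both orders of each pair. The three $\QQ$-accuracies then lie in an interval of length $2\rho$, and again the three sets meet. Hence $E_1\leq\rho+G/2$.

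The second inequality in \eqref{eq:main} follows from $G\leq\delta\Delta/4+\kappa$ and $\rho+\kappa/2\leq\brho$. Both are equalities when $L\zeta\geq2\nu_1$.

For sharpness, take the instance of Proposition~\ref{prop:three} with $(a,b)=(t\Delta,(1-t)\Delta)$, where $t$ is a maximizer. Then \eqref{eq:RG} is an equality. Expression \eqref{eq:signed} does not change when an affine function of the $\PP$-accuracies is subtracted from the $\QQ$-accuracies, and the absolute values of its coefficients sum to $2$. Therefore $2E_1\geq|s|=2\rho+G$. \qed

\subsection{Proof of Theorem~\ref{thm:tube}}
\label{sec:tube}

For part (a) we adapt the extension formula of \citet{mcshane1934}. Set
\[
\phi(\mu)=\brho+\min_i\{\q{i}+\omega(\mu-\p{i})\}.
\]
A minimum of admissible functions is admissible. The term $i=j$ shows that $\phi(\p{j})\leq\q{j}+\brho$, and \eqref{eq:omega} shows that $\phi(\p{j})\geq\q{j}-\brho$.

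For part (b), the difficulty is that every model must be able to use the full additive slack in \eqref{eq:close}, although no cell may receive that slack twice. We achieve this by giving each model two private examples.

\paragraph{Construction.} Write $\q{i}=\phi(\p{i})+\theta_i\brho$, with $|\theta_i|\leq1$ and with $\theta_i=0$ for points on the graph. Put $\Theta_\pm=\sum_i\theta_i^\pm\leq N$ and $\gamma=\zeta/2-\eta\geq0$. There are nondecreasing functions $X$ and $Y$ that vanish at $\p1$ and satisfy
\[
X(\mu)+Y(\mu)=\mu-\p1,\qquad UX(\mu)+LY(\mu)=\phi(\mu)-\phi(\p1).
\]
If $\delta>0$, these equations determine $X$ and $Y$, and monotonicity is the admissibility of $\phi$. If $\delta=0$, we take $Y=0$. Define
\[
x_i=X(\p{i})+(1+\theta_i)\zeta/2,\qquad y_i=Y(\p{i})+(1-\theta_i)\gamma,
\]
and let $m_P=\zeta/2+\gamma$ and $m_Q=U\zeta/2+L\gamma$. The data space is the disjoint union of the following parts.
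\begin{center}
\begin{tabular}{llll}
part & $\PP$ & $\QQ$ & correct models\\ \hline
interval $[0,X(\p{h})+\zeta]$ & length & $U\cdot{}$length & $f_i$ on $[0,x_i]$\\
interval $[0,Y(\p{h})+2\gamma]$ & length & $L\cdot{}$length & $f_i$ on $[0,y_i]$\\
a point $e_i$ for each $i$ & $\eta\theta_i^-$ & $\nu_2\theta_i^+$ & only $f_i$\\
a point $e_i'$ for each $i$ & $\eta\theta_i^+$ & $\nu_2\theta_i^-$ & all but $f_i$\\
one point & $\p1-m_P-\eta\Theta_+$ & $\phi(\p1)-m_Q-\nu_2\Theta_-$ & all\\
one point & $1-\p{h}-m_P-\eta\Theta_-$ & $1-\phi(\p{h})-m_Q-\nu_2\Theta_+$ & none
\end{tabular}
\end{center}
Since $m_P,m_Q\leq U\zeta$, the margin $w_N$ makes the last two rows nonnegative. Both columns of masses sum to one.

\paragraph{Accuracies.} Adding the masses of the parts on which $f_i$ is correct gives
\begin{align*}
\PP(A_i)&=x_i+y_i-\eta\theta_i+\p1-m_P=\p{i}+\theta_i(\zeta/2-\gamma-\eta)=\p{i},\\
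\QQ(A_i)&=Ux_i+Ly_i+\nu_2\theta_i+\phi(\p1)-m_Q=\phi(\p{i})+\theta_i(U\zeta/2-L\gamma+\nu_2)=\q{i},
\end{align*}
where the last step uses $U\zeta/2-L\gamma+\nu_2=\brho$.

\paragraph{Closeness.} A cell consists of subsets of the two intervals and exactly one additional point. This point is $e_i$ if $f_i$ is the only correct model of the triple, and it is $e_i'$ if $f_i$ is the only wrong one. On the intervals we have $L\PP\leq\QQ\leq U\PP$. The additional point has $\PP$-mass at most $\eta=\nu_1/L$ and $\QQ$-mass at most $\nu_2$. Hence \eqref{eq:close} holds.

\paragraph{Dominance.} Let $i\neq j$ and $\p{i}\leq\p{j}$. Because $X$ and $Y$ are nondecreasing,
\begin{align*}
\PP(A_i\setminus A_j)&=(x_i-x_j)^++(y_i-y_j)^++\eta(\theta_i^-+\theta_j^+)\\
&\leq\tfrac{\zeta}{2}(\theta_i-\theta_j)^++\gamma(\theta_j-\theta_i)^++\eta(\theta_i^-+\theta_j^+).
\end{align*}
If $\theta_i\leq\theta_j$, this is at most $2\gamma+2\eta=\zeta$. Otherwise, since $\eta\leq\zeta/2$, it is at most
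\[
\tfrac\zeta2(\theta_i-\theta_j+\theta_i^-+\theta_j^+)=\tfrac\zeta2(\theta_i^++\theta_j^-)\leq\zeta .
\]
So the construction is an instance. \qed

\subsection{Piecewise linear and probit fits}
\label{sec:pieces}

Theorem~\ref{thm:pieces} relies on the following lemma, whose proof is deferred to Appendix~\ref{app:lip}.

\begin{lemma}
\label{lem:lip}
A $1$-Lipschitz function on an interval of length $\Delta$ is within $\Delta/c_K$, in the uniform norm, of a continuous piecewise linear function with at most $K$ pieces.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pieces}]
Let $\phi$ be given by Theorem~\ref{thm:tube}(a). The function $\phi(\mu)-\frac{L+U}{2}\mu$ is $\frac\delta2$-Lipschitz, so Lemma~\ref{lem:lip} approximates $\phi$ on $[\p1,\p{h}]$ with error at most $\delta\Delta/(2c_K)$. Together with \eqref{eq:tube}, this gives $E_K\leq W$, where $W=\delta\Delta/(2c_K)+\brho$.

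For sharpness, let $m_1=\lceil(K+1)/2\rceil$, $m_2=\lfloor(K+1)/2\rfloor$ and $t=\sqrt{m_1}/(\sqrt{m_1}+\sqrt{m_2})$. Let $\phi$ start at $(w_{K+2},w_{K+2})$ and alternate between $m_1$ segments of slope $U$ and width $\Delta/(tc_K)$, and $m_2$ segments of slope $L$ and width $\Delta/((1-t)c_K)$. The total width is $\Delta$, because $m_1/t+m_2/(1-t)=c_K$. Relative to the slope $U-t\delta$, the segments alternately rise and fall by $\delta\Delta/c_K$. Thus there is a line $\ell_0$ from which the $K+2$ vertices of $\phi$ have alternating heights $\mp\delta\Delta/(2c_K)$.

Move each vertex vertically by $\brho$, so that these heights become $\mp W$, and place the other $h-K-2$ points on the graph of $\phi$. Since $U\Delta\leq1-2w_{K+2}$, Theorem~\ref{thm:tube}(b) realizes all the points by an instance. Suppose a continuous piecewise linear $\psi$ has all residuals less than $W$. Then $\psi-\ell_0$ has strictly alternating signs at $K+2$ points, so its derivative has strictly alternating signs at $K+1$ points. Hence $\psi$ has at least $K+1$ pieces, and $E_K\geq W$.
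\end{proof}

The two terms of Theorem~\ref{thm:pieces} play different roles. The first comes from bending of the trend and can be removed by adding pieces. The second comes from scatter around the trend and cannot be removed. Theorem~\ref{thm:tube}(b) also bears on the good probit fits seen in \cite{miller2021accuracy,recht2019imagenet}. Within its range of validity every admissible curve is the trend of some instance, so an explanation that singles out probit curves needs additional hypotheses.

\section{Conclusion}

Model dominance and distributional closeness force a linear trend with residual at most $\rho+G/2$, and under the mass condition \eqref{eq:room} this value is attained. In the regime of the image benchmarks it equals $\delta\Delta/8+\delta\zeta/2+\nu_1+\nu_2$. For ImageNet this is about $0.098$, whereas the largest residual of the linear fit reported in \cite{mania2020classifier} is $0.044$. No better analysis of the same assumptions, with the same parameters, can close this gap.

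Some questions remain open. Theorem~\ref{thm:line} is sharp for small $\zeta$ too, but we proved the converse in Theorem~\ref{thm:tube} and the sharpness of Theorem~\ref{thm:pieces} only for $L\zeta\geq2\nu_1$. We have also not determined the worst case when the mass conditions fail. In particular, the margin $w_N$ grows with $N$ unless $\nu_1=\nu_2=0$, and it would be interesting to know how much narrower the tube must be when very many models lie off the curve.

\appendix

\section{Proof of Lemma~\ref{lem:lip}}
\label{app:lip}

We choose the pieces greedily, in the spirit of the minimum-link algorithm of \citet{imai1986}. The new step is an inequality between the advances made by consecutive pieces. We use Chebyshev's alternation theorem \cite{cheney1966}: the error of the best uniform affine approximation to a continuous function on a compact interval attains its largest absolute value at three points with alternating signs.

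The case $\Delta=0$ is trivial. After rescaling both axes, we are given a $1$-Lipschitz function $g$ on $[0,c_K]$, and we must approximate it with error at most $1$.

\paragraph{The greedy lines.} Let $u_0=0$. At step $j\geq1$, let $v_j\leq c_K$ be the largest number such that some line is within $1$ of $g$ on $[u_{j-1},v_j]$. It exists because the best error is continuous in the right endpoint. Let $\ell_j$ be the best line on this interval, and let $s_j$ be its slope. If $v_j=c_K$, we stop. Otherwise the error of $\ell_j$ is exactly $1$, and there are points
\[
u_{j-1}\leq a_j<u_j<b_j\leq v_j
\]
at which $g-\ell_j$ equals $\sigma_j$, $-\sigma_j$ and $\sigma_j$, for a sign $\sigma_j\in\{-1,1\}$. This defines $u_j$. Put $\tau_j=(1-\sigma_js_j)/2$. The Lipschitz property gives
\begin{equation}
\label{eq:tau}
(1-\tau_j)(u_j-a_j)\geq1,\qquad \tau_j(b_j-u_j)\geq1 .
\end{equation}
In particular, $0<\tau_j<1$ and $|s_j|<1$.

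\paragraph{Consecutive lines.} Suppose that we do not stop at step $j$. Negating $g$ and all the lines if necessary, we assume $\sigma_j=1$; this does not change any $\tau$. We have $v_{j+1}\geq v_j$, since $\ell_j$ is within $1$ of $g$ on $[u_j,v_j]$. Therefore
\[
\ell_{j+1}(u_j)\leq g(u_j)+1=\ell_j(u_j),\qquad \ell_{j+1}(b_j)\geq g(b_j)-1=\ell_j(b_j).
\]
It follows that $s_{j+1}\geq s_j$ and that the two lines meet in $[u_j,b_j]$. Let $z_j$ be their first meeting point in this interval. Then $\ell_{j+1}\geq\ell_j$ to the right of $z_j$. We claim that if we do not stop at step $j+1$ either, then
\begin{equation}
\label{eq:claim}
z_j\leq u_{j+1}\qquad\text{and}\qquad\tau_j(u_{j+1}-u_j)\geq1 .
\end{equation}

For the first claim, one of the points $\xi\in\{a_{j+1},u_{j+1}\}$ satisfies $\ell_{j+1}(\xi)=g(\xi)+1$. If $\xi\leq b_j$, then $\ell_{j+1}(\xi)\geq\ell_j(\xi)$, and so $z_j\leq\xi$. If $\xi>b_j$, then $z_j\leq\xi$ is immediate. In both cases $z_j\leq u_{j+1}$.

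For the second claim, suppose first that $\sigma_{j+1}=-1$. Then $1-\tau_{j+1}=(1-s_{j+1})/2\leq\tau_j$, and the claim follows from \eqref{eq:tau} at step $j+1$ together with $a_{j+1}\geq u_j$. Suppose next that $\sigma_{j+1}=1$. Using the first claim, the Lipschitz property and $s_{j+1}\leq1$, we get
\begin{align*}
\ell_j(u_{j+1})\leq\ell_{j+1}(u_{j+1})&=g(a_{j+1})-1+s_{j+1}(u_{j+1}-a_{j+1})\\
&\leq g(u_j)-1+(u_{j+1}-u_j)=\ell_j(u_j)-2+(u_{j+1}-u_j).
\end{align*}
Thus $(1-s_j)(u_{j+1}-u_j)\geq2$, which proves \eqref{eq:claim}.

\paragraph{Counting the pieces.} Suppose that we stop at a step $n\leq K$. Put $z_0=0$ and $z_n=c_K$. By \eqref{eq:claim} and $z_j\in[u_j,b_j]$, we have $z_0\leq z_1\leq\cdots\leq z_n$ and $[z_{j-1},z_j]\subseteq[u_{j-1},v_j]$. The function equal to $\ell_j$ on $[z_{j-1},z_j]$ is continuous and within $1$ of $g$, as required.

Suppose instead that we do not stop in the first $K$ steps. Put $d_j=u_j-u_{j-1}$ for $j\leq K$, and put $d_{K+1}=b_K-u_K$. Then $\sum_jd_j=b_K<c_K$. For $1\leq j\leq K$, inequalities \eqref{eq:tau} and \eqref{eq:claim} give $1/d_j\leq1-\tau_j$ and $1/d_{j+1}\leq\tau_j$. Hence
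\begin{equation}
\label{eq:harmonic}
\frac1{d_j}+\frac1{d_{j+1}}\leq1 .
\end{equation}
In particular $d_j+d_{j+1}\geq4$. If $K+1=2m$, this gives $\sum_jd_j\geq4m=c_K$, a contradiction.

If $K+1=2m+1$, then deleting any one of the $m+1$ odd indices leaves $m$ disjoint pairs of adjacent indices. We sum \eqref{eq:harmonic} over these pairs and average over the deleted index, which gives
\[
\frac{m}{m+1}\sum_{j\text{ odd}}\frac1{d_j}+\sum_{j\text{ even}}\frac1{d_j}\leq m .
\]
Let $D_{\mathrm o}$ and $D_{\mathrm e}$ be the sums of $d_j$ over odd and even $j$. The inequality between arithmetic and harmonic means yields $(m+1)/D_{\mathrm o}+m/D_{\mathrm e}\leq1$. By the Cauchy--Schwarz inequality, $D_{\mathrm o}+D_{\mathrm e}\geq(\sqrt{m+1}+\sqrt m)^2=c_K$, which is again a contradiction. \qed

\section{Proof of Theorem~\ref{thm:robust}}
\label{app:robust}

Call an unordered pair \emph{bad} if \eqref{eq:omega} fails for one of its two orders, and let $B$ be the number of bad pairs. By Lemma~\ref{lem:pair}, a bad pair either violates Assumption~\ref{as:dom} or has, for each of its $h-2$ witnesses, a violated cell on which exactly one of its two models is correct. Each cell plays this role for exactly two pairs. Hence
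\[
B\leq Z+\frac{2V}{h-2}.
\]
Let $W=\delta\Delta/8+\brho$, and let $n$ be the least number of residuals exceeding $W$, over all lines with slope in $[L,U]$. It suffices to show that $n^2\leq8B$. We may assume $n\geq1$, and we put $m=\lceil n/2\rceil$. Since $n\leq h-1$, we have $2m\leq h$. We will rotate a line until its most extreme points are balanced, an idea related to the construction of deep regression lines by \citet{hubert1998}.

\paragraph{Extreme points.} For $t\in[0,1]$ let $v_i(t)=\q{i}-(L+t\delta)\p{i}$. The $m$-th largest of these numbers exceeds the $m$-th smallest by more than $2W$. Otherwise, a line of slope $L+t\delta$ would have at most $2m-2<n$ residuals exceeding $W$.

A \emph{configuration} consists of two disjoint sets $T$ and $S$ of $m$ indices each, with every element colored red or blue. We call it \emph{valid at $t$} if the following conditions hold.
\begin{itemize}
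\item The set $T$ carries the $m$ largest values $v_i(t)$ and $S$ carries the $m$ smallest, with ties broken in any way.
\item Red elements of $T$ have $\p{i}\geq\p1+t\Delta$, and blue ones have $\p{i}\leq\p1+t\Delta$.
\item Red elements of $S$ have $\p{j}\leq\p{h}-t\Delta$, and blue ones have $\p{j}\geq\p{h}-t\Delta$.
\end{itemize}
In a valid configuration, suppose that $i\in T$ and $j\in S$ have different colors. For both ways of assigning the colors, the gap $x=\p{i}-\p{j}$ lies in $[-(1-t)\Delta,\ t\Delta]$. If the pair were not bad, we would have
\[
v_i(t)-v_j(t)\leq2\brho+\max\{(1-t)\delta x,\,-t\delta x\}\leq2\brho+t(1-t)\delta\Delta\leq2W,
\]
which contradicts the gap found above. So every such pair is bad.

\paragraph{Balancing the colors.} There are finitely many configurations, each is valid on a closed subset of $[0,1]$, and every $t$ has a valid configuration. At $t=0$ all $2m$ elements can be red, and at $t=1$ they can all be blue. Since $[0,1]$ is connected, some $t$ has both a valid configuration with at least $m$ red elements and one with at most $m$.

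At this $t$ we can pass from one configuration to the other through valid configurations. Each step either recolors one element or replaces one element by a tied element with its target color. A step changes the number of red elements by at most one, so some valid configuration has exactly $m$ red elements.

Suppose that $u$ of them are in $T$. Then $T$ has $u$ red and $m-u$ blue elements, while $S$ has $u$ blue and $m-u$ red elements. Counting the pairs with different colors gives
\[
B\geq u^2+(m-u)^2\geq\frac{m^2}{2}\geq\frac{n^2}{8}.
\]
This completes the proof. \qed

\end{document}
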